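\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Sparse alternating sign matrices, imprecise copulas and signed discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how few negative entries an $n\times n$ alternating sign matrix (ASM) can have when its corner sums must lie in an imprecise copula or approximate a copula. We prove that every discrete imprecise copula of minimal range contains an ASM with at most $2n^{3/2}$ negative entries. This order is optimal even among those that avoid sure loss, and coherent ones can require order $n^{4/3}$. In particular, neither property yields a permutation matrix, which answers a question of Ko\v sir, Perrone and Stopar. For every bivariate copula that is not singular and every fixed $t\ge 1/2$, we show that the least number of negative entries of an ASM approximating it within $t/n$ at the grid points has exact order $n^{1+1/\fl{2t}}$. The method works in every dimension $d\ge2$. For a $d$-copula with bounded density and a fixed $t>1/2$ with $2t\notin\Z$, the least number of points with weights $\pm1/n$ whose star discrepancy is at most $t/n$ is $n^{\alpha+o(1)}$, where $\alpha$ is determined by an optimal covering of a simplex by $\fl{2t}$ boxes.
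\end{abstract}

\maketitle

\section{Introduction}

In Walley's theory of imprecise probability \cite{Walley}, partial knowledge is recorded by lower and upper bounds. For the dependence between two random variables, Montes et al.\ \cite{MMPV} proposed to use an \emph{imprecise copula}, a pair $(P,Q)$ of quasi-copulas subject to four inequalities on each rectangle. The pair \emph{avoids sure loss} if some copula lies between $P$ and $Q$, and it is \emph{coherent} if $P$ and $Q$ are the envelopes of all such copulas. Building on the defects of Dibala et al.\ \cite{DSMK}, Omladi\v c and Stopar \cite{OS} showed that the four inequalities imply neither property.

On a uniform grid, the quasi-copulas of minimal range are the corner sums of alternating sign matrices (ASMs), and the copulas among them come from permutation matrices \cite{AST}. Imprecise copulas with both bounds of this kind, called \emph{ASM imprecise copulas}, were studied in \cite{KP} and by Ko\v sir, Perrone and Stopar \cite{KPS}. The latter paper treats coherence for dense ASMs and gives an ASM imprecise copula that incurs sure loss. It closes by asking whether avoiding sure loss forces an ASM imprecise copula to contain a permutation matrix, and how full-domain objects can be approximated by discrete ones.

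Both questions concern the cost of integrality, and the two extreme cases are understood. Let $C$ be a copula and $C_n(x,y)=nC(x/n,y/n)$. Rounding $C_n$ to the nearest integer gives an ASM with error at most $1/2$, but it may have order $n^2$ negative entries. If no negative entry is allowed, the problem belongs to discrepancy theory; see \cite{Maga1} for this connection. For the product copula the error is then unbounded by Roth's theorem \cite{Roth}, and at least of order $\log n$ by Schmidt's \cite{Schmidt}. Maga \cite{Maga2} recently proved that order $\log n$ is attainable for every planar measure, which settles the planar case of a problem from \cite{ABN}. These theorems say nothing about ASMs with, for instance, $n^{1.1}$ negative entries. Roth's method does extend to weighted points \cite{Chen}, but its bounds decay with the number of points and become negligible in this range.

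Our aim is to determine the trade-off between the two extremes when the error is bounded. It turns out to be a staircase. If $C$ is not singular and $t\ge1/2$ is fixed, the least number of negative entries of an ASM whose corner sums are within $t$ of $C_n$ has exact order
\[
n^{1+1/\fl{2t}}
\]
(Theorem~\ref{thm:law}). For ASM imprecise copulas, the rectangle inequalities alone guarantee an ASM between the bounds with at most $2n^{3/2}$ negative entries (Theorem~\ref{thm:inside}), and avoiding sure loss does not improve this order. If the pair avoids sure loss and the bounds are widened by $s$ units in total, the optimal worst-case exponent is $1+1/(s+2)$ (Theorem~\ref{thm:sharp}). Coherent pairs can still require order $n^{4/3}$ (Theorem~\ref{thm:coherent}). Finally, for $d$-copulas with bounded density, we determine the exponent of the number of signed points needed for star discrepancy $t/n$, where $2t>1$ is not an integer (Theorem~\ref{thm:dim}). For $d\ge3$ the approximants are signed point sets and need not be quasi-copulas.

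The lower bounds rest on one observation: if an integer-valued approximation has few nonzero cells, then the limiting distribution of its error satisfies the Strang--Fix conditions of approximation theory \cite{SF}. Such a distribution cannot have short support. That last fact is classical (see \cite{BTU}), and similar moment conditions occur in the theory of dithered quantization \cite{GS}. To verify the conditions we combine a decomposition of Smolyak type \cite{Smolyak} with the Cauchy--Schwarz argument of Babai, Nisan and Szegedy \cite{BNS}. The upper bounds use the decomposition familiar from range searching \cite{Bentley}, followed in the plane by a correction that produces an ASM.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:upper} constructs sparse ASMs. Section~\ref{sec:lower} proves the general lower bound, and Section~\ref{sec:sharp} deduces that the constructions are optimal. Section~\ref{sec:coherent} treats coherent pairs and Section~\ref{sec:dim} higher dimensions. We end with some open questions.

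\section{Preliminaries}\label{sec:prelim}

Let $L_n=\{0,1,\dots,n\}$ and $d\ge2$. For $F:L_n^d\to\RR$ and a box $R$ with vertices in $L_n^d$, the \emph{volume} $V_F(R)$ is the mixed difference of $F$ over the vertices of $R$. For $d=2$ this means
\[
V_F([x,x']\times[y,y'])=F(x,y)+F(x',y')-F(x,y')-F(x',y).
\]
A \emph{cell} is a box with all sides of length one. The \emph{Vitali variation} $\|F\|_V$ is the sum of $|V_F(R)|$ over all cells $R$. It is a seminorm. If $d=2$ and $\var g=\sum_{y=1}^n|g(y)-g(y-1)|$, then
\begin{equation}\label{eq:var}
\|F\|_V=\sum_{x=1}^n\var\bigl(F(x,\cdot)-F(x-1,\cdot)\bigr).
\end{equation}

A function on $L_n^2$ is \emph{grounded} if it vanishes whenever a coordinate is zero, and \emph{supermodular} if all volumes are nonnegative. We call it \emph{regular} if it increases by an amount in $[0,1]$ whenever one coordinate increases by one. Regularity is preserved by maxima, minima, adding constants, and rounding up or down.

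A \emph{discrete quasi-copula} is a grounded regular function $Q$ with $Q(x,n)=x$ and $Q(n,y)=y$. It satisfies $Q(x,y)\ge x+y-n$. It is a \emph{discrete copula} if it is supermodular, and has \emph{minimal range} if it is integer-valued. Let $\cE_n$ be the set of discrete quasi-copulas of minimal range. Taking cell volumes identifies $\cE_n$ with the set of $n\times n$ ASMs. For $S\in\cE_n$ let $\nu(S)$ be the number of entries $-1$ of its matrix. Then
\begin{equation}\label{eq:nu}
\|S\|_V=n+2\nu(S),
\end{equation}
and $\nu(S)=0$ exactly for permutation matrices.

\begin{definition}
A pair $(P,Q)$ of discrete quasi-copulas is a \emph{discrete imprecise copula} if, for all $x\le x'$ and $y\le y'$,
\begin{align}
Q(x,y)+P(x',y')&\ge P(x,y')+P(x',y),\notag\\
P(x,y)+Q(x',y')&\ge P(x,y')+P(x',y),\label{eq:IC}\\
Q(x,y)+Q(x',y')&\ge Q(x,y')+P(x',y),\notag\\
Q(x,y)+Q(x',y')&\ge P(x,y')+Q(x',y).\notag
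\end{align}
It is an \emph{ASM imprecise copula} if $P,Q\in\cE_n$. It \emph{contains} $S$ if $P\le S\le Q$. It \emph{avoids sure loss} if it contains a discrete copula, and it is \emph{coherent} if, in addition, $P$ and $Q$ are the pointwise infimum and supremum of the discrete copulas it contains.
\end{definition}

The infimum and supremum of a nonempty set of discrete copulas form a discrete imprecise copula \cite[Lemma 9]{OS}, which is coherent by construction.

A \emph{$d$-copula} $C$ is the distribution function of a probability measure $\mu_C$ on $[0,1]^d$ with uniform margins. It is \emph{singular} if $\mu_C$ is carried by a Lebesgue null set. We write $C_n(x)=nC(x/n)$ for $x\in L_n^d$. Vectors are compared and rounded coordinatewise, and $|s|=s_1+\dots+s_d$ for $s\ge0$. We put $e(z)=\exp(2\pi\sqrt{-1}\,z)$.

\section{ASM imprecise copulas always contain sparse ASMs}\label{sec:upper}

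We first show that an integer-valued function can be corrected to an ASM at almost no cost in variation.

\begin{lemma}\label{lem:repair}
Let $U,U'$ be regular functions on $L_n^2$ with $U'(x,y)\ge x+y-n$. Let $G$ be grounded and integer-valued, with $U\le G\le U'$. Then there is $S\in\cE_n$ with $U\le S\le U'$ and
\[
\|S\|_V\le\|G\|_V+2n\bigl(n-U(n,n)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\kappa(z)=\min\{1,\max\{0,z\}\}$. Define $G'(0,\cdot)=0$ and, for $x\ge1$,
\[
G'(x,\cdot)=G'(x-1,\cdot)+\kappa(z_x),\qquad\text{where } z_x=G(x,\cdot)-G'(x-1,\cdot).
\]
Thus $G'(x,y)$ is the median of $G'(x-1,y)$, $G(x,y)$ and $G'(x-1,y)+1$. The function $G'$ is grounded and integer-valued, and its increments in $x$ lie in $[0,1]$. Since
\[
\min\{G(x,y),G'(x-1,y)+1\}\le G'(x,y)\le\max\{G(x,y),G'(x-1,y)\},
\]
induction and the regularity of $U,U'$ give $U\le G'\le U'$.

Put $D_x=G(x,\cdot)-G'(x,\cdot)$. Then $D_x=z_x-\kappa(z_x)$ and $z_x=D_{x-1}+G(x,\cdot)-G(x-1,\cdot)$. The maps $\kappa$ and $z\mapsto z-\kappa(z)$ are both nondecreasing, so
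\[
\var\kappa(z_x)+\var D_x=\var z_x\le\var D_{x-1}+\var\bigl(G(x,\cdot)-G(x-1,\cdot)\bigr).
\]
Summing over $x$ and using $D_0=0$ and \eqref{eq:var}, we obtain $\|G'\|_V\le\|G\|_V$.

Now apply the same operation to $G'$ in the variable $y$, and call the result $H$. The median of three functions of $x$ with increments in $[0,1]$ again has increments in $[0,1]$. Hence $H$ is regular, grounded and integer-valued, with $U\le H\le U'$ and $\|H\|_V\le\|G\|_V$. In particular $0\le H(x,y)\le\min\{x,y\}$.

Let $S(x,y)=\max\{H(x,y),x+y-n\}$. Then $S\in\cE_n$ and $U\le S\le U'$. The function $Z(x,y)=x+y-n-H(x,y)$ is nondecreasing in both variables, and
\[
S=H+\sum_{j=1}^{n-H(n,n)}\mathbf 1_{\{Z\ge j\}}.
\]
Two consecutive rows of any one of these indicators differ by the indicator of an interval. By \eqref{eq:var}, each has Vitali variation at most $2n$.
\end{proof}

\begin{theorem}\label{thm:inside}
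Every ASM imprecise copula $(P,Q)$ on $L_n^2$ contains some $S\in\cE_n$ with $\nu(S)\le2n^{3/2}$.
\end{theorem}

\begin{proof}
Let $b=\ce{\sqrt n}$ and $\bar x=b\fl{x/b}$. Define
\[
G(x,y)=P(\bar x,y)+\max_{y'\le y}\bigl(P(x,y')-P(\bar x,y')\bigr).
\]
This function is grounded and integer-valued. Taking $y'=y$ gives $G\ge P$, and \eqref{eq:IC} for the rectangle $[\bar x,x]\times[y',y]$ gives $G\le Q$.

The rows of the first summand have variation at most $n$ and change at most $n/b$ times. The rows of the second are nondecreasing with values in $[0,b-1]$. Hence
\[
\|G\|_V\le 2n^2/b+2n(b-1)\le4n^{3/2}.
\]
Apply Lemma~\ref{lem:repair} with $U=P$ and $U'=Q$, and use \eqref{eq:nu}.
\end{proof}

The function $G$ is a truncated form of the defect transformation $P_\nwarrow$ of \cite{DSMK,KPS}: at each point it uses only the rectangles that reach back to the last multiple of $b$. When a copula is available, we can use more than two scales.

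\begin{proposition}\label{prop:round}
Let $F$ be a discrete copula on $L_n^2$.
\begin{enumerate}[(i)]
\item For every integer $k\ge1$ there is $S\in\cE_n$ with $|S-F|\le k/2$ and $\nu(S)\le3kn^{1+1/k}$.
\item Let $P,Q\in\cE_n$ satisfy $P\le F\le Q$, let $p,q\ge0$ be integers, and put $k=p+q+2$. There is $S\in\cE_n$ with $P-p\le S\le Q+q$ and $\nu(S)\le3kn^{1+1/k}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $b=\ce{n^{1/k}}$. For $x\in L_n$ put $x_0=0$ and $x_j=b^{k-j}\fl{x/b^{k-j}}$ for $1\le j\le k$, so that $x_k=x$. Given nondecreasing maps $\rho_1,\dots,\rho_k:\RR\to\Z$ that fix the integers, define
\[
G(x,y)=\sum_{j=1}^k\rho_j\bigl(F(x_j,y)-F(x_{j-1},y)\bigr).
\]
Without the maps $\rho_j$, the sum would equal $F(x,y)$. By supermodularity, each row of the $j$-th summand is nondecreasing, from $0$ to $x_j-x_{j-1}\le b^{k-j+1}$. The row changes only when $x$ reaches a multiple of $b^{k-j}$. Each summand therefore has Vitali variation at most $2nb$, and $\|G\|_V\le2knb$.

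For (i), let each $\rho_j$ round to the nearest integer, and take $U=F-k/2$ and $U'=F+k/2$. For (ii), let $p+1$ of the maps round down and $q+1$ round up. Then $F-p-1<G<F+q+1$, so by integrality we may take $U=P-p$ and $U'=Q+q$. In both cases Lemma~\ref{lem:repair} and \eqref{eq:nu} give $\nu(S)\le kn(b+1)\le3kn^{1+1/k}$.
\end{proof}

\section{A lower bound for integer-valued approximations}\label{sec:lower}

In this section $d\ge2$ and $\mu$ is a finite Borel measure on $[0,1]^d$ that is not singular. Let $f$ be the density of its absolutely continuous part. The set $\Omega=\{u\in[0,1)^d:f(u)>0\}$ has positive Lebesgue measure. We fix functions $F_n:L_n^d\to\RR$ such that
\begin{equation}\label{eq:Fn}
V_{F_n}\Bigl(\prod_i[x_i,y_i]\Bigr)=n\,\mu\Bigl(\prod_i(x_i/n,y_i/n]\Bigr)
\end{equation}
for all boxes. The main example is $F_n=C_n$ with $\mu=\mu_C$.

The first lemma is the minimal support property associated with the Strang--Fix conditions. We prove it in the form we need.

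\begin{lemma}\label{lem:SF}
Let $k\ge1$, and let $\sigma$ be a probability measure on a compact interval $I$ such that
\[
\int z^j e(\xi z)\,d\sigma(z)=0\qquad\text{for all } 0\le j\le k \text{ and } \xi\in\Z\setminus\{0\}.
\]
Then $I$ has length at least $k+1$.
\end{lemma}

\begin{proof}
The hypothesis is invariant under translation, so suppose that $I=[0,L]$ with $L<k+1$. If $g$ is a polynomial of degree at most $k$, the image of $g\,d\sigma$ on $\RR/\Z$ has no Fourier coefficient other than the constant one. It is therefore a multiple of Lebesgue measure. Taking $g=1$ shows that $\sigma$ has a density $\varphi$. Using a basis of the polynomials, we see that for almost every $v\in(0,1)$,
\[
\sum_{j=0}^k g(v+j)\varphi(v+j)=\int g\,d\sigma\qquad\text{for all $g$ of degree at most $k$}.
\]
For such $v$, choose $g(z)=\prod_{j=0}^{k-1}(z-v-j)$. This gives
\[
k!\,\varphi(v+k)=\int\prod_{j=0}^{k-1}(z-v-j)\,d\sigma(z).
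\]
The right-hand side is a polynomial in $v$ with leading coefficient $(-1)^k$. The left-hand side vanishes for almost every $v\in(0,1)$ with $v>L-k$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:diff}
Let $B_n\subset\RR^d$ be nonempty half-open boxes with integer vertices, all of norm $o(n)$. Then the functions
\[
A_n\mu(u)=\frac{\mu\bigl((\fl{nu}+B_n)/n\bigr)}{\operatorname{vol}(B_n/n)}
\]
converge to $f$ in measure on $[0,1)^d$.
\end{lemma}

\begin{proof}
Define $A_n\tau$ in the same way for any finite signed measure $\tau$ on $\RR^d$. Each point lies in exactly $\operatorname{vol}(B_n)$ integer translates of $B_n$, so $\int|A_n\tau|\,du\le|\tau|(\RR^d)$. If $\tau$ has a continuous compactly supported density, then $A_n\tau$ converges uniformly to that density. If $\tau$ is carried by a compact null set, then $A_n\tau$ vanishes outside shrinking neighborhoods of that set, so it tends to zero in measure. Since $\mu$ is a limit in total variation of sums of two such measures, the lemma follows.
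\end{proof}

We now introduce the scales. Fix an integer $m\ge1$. Let $n\to\infty$ along some sequence, and let $\omega=\omega_n\to\infty$ with $1<\omega\le\log n$. For $0\le j\le m$, let $h_j$ be the least power of two that is at least $\omega n^{1-j/m}$, and let $h_{m+1}=1$. For $x\in L_n$ write
\[
[x]_j=h_j\fl{x/h_j}.
\]
Then $h_{j+1}$ divides $h_j$, $[x]_0=0$ and $[x]_{m+1}=x$.

\begin{lemma}\label{lem:osc}
Let $r\in\Z_{\ge0}^d$ with $|r|=m$, and let $\xi\in\Z\setminus\{0\}$. For each $n$, let $\varphi_1,\dots,\varphi_d$ be functions on $L_n^d$, bounded uniformly in $n$. Suppose that $\varphi_i$ depends on $x_i$ only through $[x_i]_{r_i}$; it may depend arbitrarily on the other coordinates. Put $\Psi_n=e(\xi F_n)\,\varphi_1\cdots\varphi_d$. Then
\[
J_n=\int_\Omega\Psi_n(\fl{nu})\,du\longrightarrow0.
\]
\end{lemma}

\begin{proof}
We may assume that $|\varphi_i|\le1$ and $r_1\ge1$, so that $r_i<m$ for $i\ge2$. Fix an integer $T\ge2$ and a real $\Lambda>0$. With $\lambda=\omega^{1/d}$, put
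\[
\ell_1=\bigl\lceil\Lambda T^{-d}\lambda^{d-1}n^{1-r_1/m}\bigr\rceil,\qquad
\ell_i=\bigl\lceil\lambda^{-1}n^{1-r_i/m}\bigr\rceil\quad(2\le i\le d).
\]
All the quantities being rounded tend to infinity, and
\begin{equation}\label{eq:steps}
\ell_i=o(n),\qquad \ell_i=o(h_{r_i}),\qquad n^{1-d}\ell_1\cdots\ell_d\to\Lambda T^{-d}.
\end{equation}
For $a\in\{0,\dots,T-1\}^d$ write $a\ell=(a_1\ell_1,\dots,a_d\ell_d)$. Extend $\Psi_n$ by zero outside $L_n^d$. Translation is continuous on $\mathbf 1_\Omega$ in $L^1$, and $a\ell/n\to0$. Hence
\begin{equation}\label{eq:shift}
J_n=\int_\Omega\avg_a\Psi_n(\fl{nu}+a\ell)\,du+o(1).
\end{equation}

By \eqref{eq:steps}, for $u$ outside a set of measure $o(1)$, the point $x=\fl{nu}$ satisfies $x_i+T\ell_i\le n$ and $[x_i+T\ell_i]_{r_i}=[x_i]_{r_i}$ for all $i$. For such $u$, the value $\varphi_i(x+a\ell)$ does not depend on $a_i$. Apply the Cauchy--Schwarz inequality $d$ times, as in \cite{BNS}. The $i$-th application duplicates the variable $a_i$ and removes the factors that come from $\varphi_i$. The result is
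\begin{equation}\label{eq:box}
\Bigl|\avg_a\Psi_n(x+a\ell)\Bigr|^{2^d}\le\avg_{a,a'}\ e\Bigl(\xi\sum_{\varepsilon\in\{0,1\}^d}(-1)^{|\varepsilon|}F_n(x+a^\varepsilon\ell)\Bigr),
\end{equation}
where $a^\varepsilon_i=a_i$ if $\varepsilon_i=0$ and $a^\varepsilon_i=a_i'$ otherwise.

The alternating sum in \eqref{eq:box} is the $F_n$-volume of the box spanned by $x+a\ell$ and $x+a'\ell$, multiplied by the sign of $\prod_i(a_i-a_i')$. By \eqref{eq:Fn}, \eqref{eq:steps} and Lemma~\ref{lem:diff}, it converges in measure, as a function of $u$, to
\[
\Lambda f(u)\prod_{i=1}^d\frac{a_i-a_i'}{T}.
\]
With \eqref{eq:shift} and bounded convergence, this gives
\[
\limsup_n|J_n|\le\int_\Omega\Bigl|\avg_{a,a'}\ e\Bigl(\xi\Lambda f(u)\prod_i\frac{a_i-a_i'}{T}\Bigr)\Bigr|^{2^{-d}}du.
\]
The left-hand side does not depend on $T$ or $\Lambda$. As $T\to\infty$, the average tends to $\mathbb E\,e(\xi\Lambda f(u)Y)$, where $Y=\prod_i(Y_i-Y_i')$ and the $Y_i,Y_i'$ are independent and uniform on $[0,1]$. The variable $Y$ has a density, and $f>0$ on $\Omega$. By the Riemann--Lebesgue lemma and bounded convergence, the bound tends to zero as $\Lambda\to\infty$.
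\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $m'>m\ge1$ be integers with the following property:
\begin{itemize}
\item[$(*)$] for any $s^1,\dots,s^k\in\Z_{\ge0}^d$ with all $|s^l|<m'$, there is $r\in\Z_{\ge0}^d$ with $|r|=m$ such that $r\not\le s^l$ for every $l$.
\end{itemize}
Let $I$ be a compact interval of length less than $k+1$. Then there is $c>0$ such that, for all large $n$, every $G:L_n^d\to\Z$ for which $G-F_n$ takes values in $I$ satisfies
\[
\|G\|_V\ge c\,n^{m'/m}.
\]
\end{theorem}

\begin{proof}
Otherwise there are such functions $G_n$ with $\|G_n\|_V=o(n^{m'/m})$ along a sequence of $n$. The errors $E_n=G_n-F_n$ are uniformly bounded. Since $\|F_n\|_V=O(n)$ and $m'>m$, we also have $\|E_n\|_V=o(n^{m'/m})$. Choose $\omega$ tending to infinity so slowly that
\begin{equation}\label{eq:omega}
\omega^d\,n^{-m'/m}\|E_n\|_V\to0.
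\end{equation}

Let $T^i_j$ be the operator that replaces $x_i$ by $[x_i]_j$ in the argument of a function. Put $D^i_{-1}=T^i_0$ and $D^i_j=T^i_{j+1}-T^i_j$ for $0\le j\le m$. For each $i$ these operators sum to the identity, so
\[
E_n=\sum_{s\in\{-1,\dots,m\}^d}E_{n,s},\qquad E_{n,s}=D^1_{s_1}\cdots D^d_{s_d}E_n.
\]
The number of terms is fixed, and they are uniformly bounded. The term $E_{n,s}$ depends on $x_i$ only through $[x_i]_{s_i+1}$.

If $s\ge0$, then $E_{n,s}(x)$ is the $E_n$-volume of the box whose $i$-th side runs from $[x_i]_{s_i}$ to $[x_i]_{s_i+1}$. A given cell lies in this box for at most $\prod_ih_{s_i}$ points $x$. Therefore
\[
\int_{[0,1)^d}|E_{n,s}(\fl{nu})|\,du\le n^{-d}\,\|E_n\|_V\prod_ih_{s_i}\le(2\omega)^d\,n^{-|s|/m}\|E_n\|_V.
\]
By \eqref{eq:omega}, this tends to zero when $|s|\ge m'$. Let $\mathcal S$ be the set of the remaining indices: those with a negative entry, and those with $s\ge0$ and $|s|<m'$.

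Fix $0\le j\le k$. Up to an error tending to zero in $L^1$, the power $(E_n)^j$ is a sum of boundedly many products
\[
E_{n,s^1}\cdots E_{n,s^j},\qquad s^1,\dots,s^j\in\mathcal S.
\]
Consider one of them. An index with a negative entry dominates no $r\ge0$. So $(*)$ provides $r\ge0$ with $|r|=m$, and for each $l$ a coordinate $i(l)$, such that $s^l_{i(l)}<r_{i(l)}$. Let $\varphi_i$ be the product of the factors with $i(l)=i$, an empty product being $1$. Then $\varphi_i$ depends on $x_i$ only through $[x_i]_{r_i}$, so Lemma~\ref{lem:osc} applies.

Since $G_n$ is integer-valued, $e(\xi E_n)=e(-\xi F_n)$ for all $\xi\in\Z$. We conclude that
\[
\int_\Omega E_n(\fl{nu})^j\,e\bigl(\xi E_n(\fl{nu})\bigr)\,du\to0\qquad(0\le j\le k,\ \xi\in\Z\setminus\{0\}).
\]
Let $\sigma_n$ be the law of $E_n(\fl{nu})$ for $u$ uniform on $\Omega$. These measures are carried by $I$, so a subsequence converges weakly to a probability measure on $I$. The limit satisfies the hypothesis of Lemma~\ref{lem:SF}. This contradicts the assumption on the length of $I$.
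\end{proof}

\begin{corollary}\label{cor:plane}
Let $d=2$ and $k\ge1$, and let $I$ be a compact interval of length less than $k+1$. There is $c>0$ such that, for all large $n$, every $G:L_n^2\to\Z$ for which $G-F_n$ takes values in $I$ satisfies $\|G\|_V\ge c\,n^{1+1/k}$.
\end{corollary}

\begin{proof}
Take $m=k$ and $m'=k+1$. There are $k+1$ vectors $r\in\Z_{\ge0}^2$ with $|r|=k$, and a vector $s\ge0$ with $|s|\le k$ dominates at most one of them. So $(*)$ holds.
\end{proof}

\section{The exponents are sharp}\label{sec:sharp}

For a bivariate copula $C$ and $t\ge1/2$, define
\[
\nu_n(C,t)=\min\bigl\{\nu(S):S\in\cE_n,\ |S-C_n|\le t\text{ on }L_n^2\bigr\}.
\]
After rescaling to the unit square, the constraint is an error of at most $t/n$ at the grid points.

\begin{theorem}\label{thm:law}
Let $C$ be a bivariate copula that is not singular, let $t\ge1/2$, and put $k=\fl{2t}$. There is $c=c(C,t)>0$ such that, for all large $n$,
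\[
c\,n^{1+1/k}\le\nu_n(C,t)\le3k\,n^{1+1/k}.
\]
The upper bound holds for every bivariate copula and every $n$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:round}(i) with $F=C_n$. The interval $[-t,t]$ has length less than $k+1$, so Corollary~\ref{cor:plane} and \eqref{eq:nu} give the lower bound.
\end{proof}

\begin{example}
For the product copula, any Gaussian copula with correlation in $(-1,1)$, or any other copula with a density, the orders are as follows.
\[
\begin{array}{c|c|c|c|c}
t&[\tfrac12,1)&[1,\tfrac32)&[\tfrac32,2)&[2,\tfrac52)\\[2pt]\hline
\rule{0pt}{13pt}\nu_n(C,t)&n^2&n^{3/2}&n^{4/3}&n^{5/4}
\end{array}
\]
Thus an error of $0.99$ forces a positive proportion of all entries to be negative, while an error of $1$ does not. Some assumption on $C$ is needed, since $\nu_n(C,t)=0$ for $C(u,v)=\min\{u,v\}$.
\end{example}

We turn to imprecise copulas. The case $p=q=0$ of the next theorem shows that Theorem~\ref{thm:inside} has the optimal order.

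\begin{theorem}\label{thm:sharp}
Let $p,q\ge0$ be integers and put $k=p+q+2$.
\begin{enumerate}[(i)]
\item If an ASM imprecise copula $(P,Q)$ on $L_n^2$ avoids sure loss, then some $S\in\cE_n$ satisfies $P-p\le S\le Q+q$ and $\nu(S)\le3kn^{1+1/k}$.
\item Let $C$ be a bivariate copula that is not singular. Then $(P,Q)=(\fl{C_n},\ce{C_n})$ is an ASM imprecise copula that avoids sure loss. There is $c=c(C,p,q)>0$ such that, for all large $n$, every $S\in\cE_n$ with $P-p\le S\le Q+q$ has $\nu(S)\ge c\,n^{1+1/k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{prop:round}(ii). In (ii), rounding preserves regularity and the boundary values, so $P,Q\in\cE_n$. Consider any of the four defining inequalities on a rectangle $R$, and replace $P$ and $Q$ by $C_n$. Exactly one of the four roundings is unfavorable, and it costs less than $1$. The difference of the two sides is therefore an integer greater than $V_{C_n}(R)-1\ge-1$, so it is nonnegative. Hence $(P,Q)$ is an imprecise copula, and it contains $C_n$.

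If $P-p\le S\le Q+q$, then $S-C_n$ takes values in $[-p-1,q+1]$, an interval of length $k$. Now apply Corollary~\ref{cor:plane} and \eqref{eq:nu}.
\end{proof}

For the product copula, the mere absence of a permutation matrix from $(\fl{C_n},\ce{C_n})$ for large $n$ can also be read off from Roth's theorem. Theorem~\ref{thm:sharp} measures how far the pair is from containing one.

\section{Coherent ASM imprecise copulas need not contain a permutation}\label{sec:coherent}

One might hope that coherence restores the existence of a permutation matrix. It does not even give a nearly linear number of negative entries.

\begin{theorem}\label{thm:coherent}
There is $c>0$ such that, for every large $n$ divisible by $3$, there is a coherent ASM imprecise copula on $L_n^2$ in which every $S\in\cE_n$ has $\nu(S)\ge c\,n^{4/3}$.
\end{theorem}

\begin{proof}
Let $n=3N$ with $N\ge4$. On $L_N^2$ define the regular functions
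\[
F(x,y)=\frac{x+y}{2}+\frac{xy}{16N},\qquad P^\circ=\fl F,\qquad Q^\circ=\ce{F+\tfrac74}.
\]
Let $\mathcal K$ be the set of regular supermodular functions $H$ with $P^\circ\le H\le Q^\circ$.

\smallskip
\emph{Step 1: both bounds are attained in $\mathcal K$ at every point $z=(z_1,z_2)$.}
Put $\phi_i(x)=z_i$ if $|x-z_i|\le2$, and $\phi_i(x)=x$ otherwise. Let
\[
\widetilde F(x,y)=\frac{x+y}2+\frac{\phi_1(x)\phi_2(y)}{16N}.
\]
Then $\widetilde F$ is supermodular and $|\widetilde F-F|\le1/4$. For $\theta\in[0,1)$ let $w(j)=\min\{|j|/2,\theta+1/4\}$ and
\[
W_\theta(x,y)=w(x-z_1)+w(y-z_2)-\theta.
\]

The functions $\widetilde F\pm W_\theta$ are supermodular, and we check that they are regular. On a step in $x$ with both ends within distance $2$ of $z_1$, the function $\phi_1$ is constant and $w$ changes by at most $1/2$. On any other step, $\phi_1$ increases by at most $3$ and $w$ changes by at most $1/4$. In both cases the increment lies in $[0,1]$. The same holds for steps in $y$.

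Take $\theta=F(z)-P^\circ(z)$ and $H=\widetilde F+W_\theta$. Then $H(z)=P^\circ(z)$ and $H\le F+\theta+3/4\le Q^\circ$. If $w(x-z_1)$ or $w(y-z_2)$ equals $\theta+1/4$, then $W_\theta(x,y)\ge1/4$, so $H(x,y)\ge F(x,y)\ge P^\circ(x,y)$. Otherwise both coordinates are within distance $2$ of those of $z$, and the regularity of $P^\circ$ gives
\[
H(x,y)=P^\circ(z)+(x-z_1)^++(y-z_2)^+\ge P^\circ(x,y).
\]
Thus $H\in\mathcal K$.

For the upper bound, take $\theta=Q^\circ(z)-F(z)-7/4$ and $H=\widetilde F+7/4-W_\theta$. Then $H(z)=Q^\circ(z)$ and $H\ge F\ge P^\circ$. In the same two cases we get, respectively, $H(x,y)\le F(x,y)+7/4$ and
\[
H(x,y)=Q^\circ(z)-(z_1-x)^+-(z_2-y)^+\le Q^\circ(x,y).
\]
Again $H\in\mathcal K$.

\smallskip
\emph{Step 2: extension to $L_n^2$.}
Translate $L_N^2$ to the central square $\Sigma=\{N,\dots,2N\}^2$, and let $X=\{0\}\cup\{N,\dots,2N\}\cup\{n\}$. Extend $H\in\mathcal K$ to $X^2$ by the boundary values of a discrete copula. The extension is supermodular. Indeed, the side rectangles have nonnegative volume by regularity. In the original coordinates, the four corner volumes are
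\[
H(0,0),\qquad N-H(0,N),\qquad N-H(N,0),\qquad H(N,N)-N,
\]
and they are nonnegative because $P^\circ\le H\le Q^\circ$ and $N\ge4$.

We use the extremal extensions of a subcopula (cf.\ \cite{Carley}). Between consecutive $x_1,x_2\in X$, fill in the rows by
\[
H^+(x,y)=\min\{H(x_2,y),\,H(x_1,y)+x-x_1\},
\]
and then fill in the columns in the same way. Since $H(x_2,\cdot)-H(x_1,\cdot)$ is nondecreasing from $0$ to $x_2-x_1$, these steps preserve supermodularity and give the correct boundary values. So $H^+$ is a discrete copula, and by regularity it is the largest one extending $H$. The formula $\max\{H(x_1,y),\,H(x_2,y)-x_2+x\}$ gives the smallest extension $H^-$ in the same way.

Let $P$ and $Q$ be the infimum and supremum of all discrete copulas whose restriction to $\Sigma$ lies in $\mathcal K$. The pair $(P,Q)$ is a coherent imprecise copula. By Step~1 it agrees with $(P^\circ,Q^\circ)$ on $\Sigma$.

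Now let $v\notin\Sigma$. The smallest box with vertices in $X^2$ containing $v$, which may be degenerate, has at most one vertex $z$ in $\Sigma$. Its other vertices lie on the boundary of $L_n^2$. Hence $H^+(v)$ is either an integer independent of $H$, or has the form $\min\{H(z)+j_1,j_2\}$ with integers $j_1,j_2$ independent of $H$. By Step~1, its maximum $Q(v)$ over $\mathcal K$ is an integer. The same argument with $H^-$ applies to $P(v)$. Thus $P,Q\in\cE_n$.

\smallskip
\emph{Step 3: the lower bound.}
If $S\in\cE_n$ and $P\le S\le Q$, then on $\Sigma$ the difference $S-F$ takes values in $[-1,11/4]$, an interval of length less than $4$. The function $F$ satisfies \eqref{eq:Fn} on $L_N^2$, with $\mu$ equal to Lebesgue measure divided by $16$. Corollary~\ref{cor:plane} with $k=3$ gives $\|S\|_V\ge c'N^{4/3}$ for large $N$, and \eqref{eq:nu} completes the proof.
\end{proof}

\section{Signed point sets in higher dimensions}\label{sec:dim}

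An ASM is a configuration of points with weights $\pm1$, and this notion makes sense in every dimension. For a $d$-copula $C$, let $N_n(C,t)$ be the least $N$ for which there are points $z_1,\dots,z_N\in[0,1]^d$, not necessarily distinct, and signs $\varepsilon_1,\dots,\varepsilon_N$ such that
\[
\sup_{u\in[0,1]^d}\Bigl|\frac1n\sum_{j=1}^N\varepsilon_j\mathbf 1_{\{z_j\le u\}}-C(u)\Bigr|\le\frac tn.
\]
The left-hand side is the \emph{star discrepancy} of the signed point set with respect to $C$.

\begin{definition}
Let $\Delta=\{r\in[0,1]^d:|r|=1\}$. For $k\ge1$, let $\alpha_d(k)$ be the minimum of $\max_l|s^l|$ over all $s^1,\dots,s^k\in[0,1]^d$ such that the boxes $[0,s^1],\dots,[0,s^k]$ cover $\Delta$.
\end{definition}

The minimum exists by compactness. We have $\alpha_d(1)=d$, and in general
\begin{equation}\label{eq:alpha}
1+k^{-1/(d-1)}\le\alpha_d(k)\le1+\frac{d-1}{\fl{k^{1/(d-1)}}}.
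\end{equation}
For the first inequality, note that $\Delta\cap[0,s]$ lies in a reflected copy of $\Delta$ scaled by $|s|-1$, and compare volumes. For the second, cut $[0,1]^{d-1}$ into $\fl{k^{1/(d-1)}}^{d-1}$ equal cubes. For each cube $[v,w]$ with $|v|\le1$, use the box with upper vertex $(w,1-|v|)$. In particular $\alpha_2(k)=1+1/k$.

\begin{theorem}\label{thm:dim}
Let $d\ge2$, $k\ge1$ and $k/2<t<(k+1)/2$. If the $d$-copula $C$ has a bounded density, then, as $n\to\infty$,
\[
N_n(C,t)=n^{\alpha_d(k)+o(1)}.
\]
More precisely, $N_n(C,t)=O(n^{\alpha_d(k)})$ for such $C$, and the lower bound $N_n(C,t)\ge n^{\alpha_d(k)-o(1)}$ holds for every $d$-copula that is not singular.
\end{theorem}

\begin{proof}
Write $\alpha=\alpha_d(k)$. By \eqref{eq:alpha}, $\alpha>1$.

\smallskip
\emph{Lower bound.}
Let $1<\beta<\alpha$. Choose $m$ with $\beta+d/m<\alpha$, and put $m'=\fl{\beta m}+1>m$. We claim that $(*)$ holds. Otherwise, some $s^1,\dots,s^k$ with $|s^l|\le\beta m$ dominate all $r\in\Z_{\ge0}^d$ with $|r|=m$. For each $\rho\in\Delta$ there is such an $r$ with $r\ge\fl{m\rho}$, so for some $l$ we have $\rho_i\le(s^l_i+1)/m$ for all $i$. The vectors with entries $\min\{1,(s_i^l+1)/m\}$ then give a covering of $\Delta$ with coordinate sums at most $\beta+d/m<\alpha$, which is impossible.

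Given a signed set of $N$ points with discrepancy at most $t/n$, put $G(x)=\sum_j\varepsilon_j\mathbf 1_{\{z_j\le x/n\}}$ on $L_n^d$. Then $\|G\|_V\le N$ and $|G-C_n|\le t$. Theorem~\ref{thm:lower} gives $N\ge c\,n^{m'/m}\ge c\,n^\beta$ for large $n$.

\smallskip
\emph{Upper bound.}
Let the density be at most $K$, and let $s^1,\dots,s^k$ be an optimal covering. For $v\in[0,1)$ write $v^{(j)}=2^{-j}\fl{2^jv}$. For $\gamma\in\{1,2,\dots\}^d$ and $u\in[0,1)^d$, put
\[
F_\gamma(u)=n\,\mu_C\Bigl(\prod_i\bigl(u_i^{(\gamma_i-1)},u_i^{(\gamma_i)}\bigr]\Bigr).
\]
Then $nC=\sum_\gamma F_\gamma$ and $0\le F_\gamma\le Kn2^{-|\gamma|}$. Each $F_\gamma$ is constant on the dyadic boxes with sides $2^{-\gamma_i}$.

Let $b$ be a positive integer, to be chosen independently of $n$. Assign $\gamma$ to the first $l$ for which
\[
\gamma_i\le s_i^l\log_2n+b\qquad\text{for all }i,
\]
if such an $l$ exists. Let $\Phi_l$ be the sum of the $F_\gamma$ assigned to $l$.

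Suppose that $\gamma$ is unassigned. Then there is a map $l\mapsto i(l)$ with $\gamma_{i(l)}>s^l_{i(l)}\log_2n+b$ for all $l$. Fix this map and put $w_i=\max\{s^l_i:i(l)=i\}$, with $w_i=0$ if the set is empty. We must have $|w|\ge1$. Otherwise the point of $\Delta$ with coordinates $w_i+(1-|w|)/d$ would be uncovered. The indices $\gamma$ belonging to this map satisfy $\gamma_i>w_i\log_2n$ for all $i$, with an extra margin of $b$ in the coordinate $i(1)$. Summing geometric series, we find that they contribute at most
\[
Kn\cdot2^{d-b}n^{-|w|}\le K2^{d-b}.
\]
There are $d^k$ maps. Choose $b$ so that $d^kK2^{d-b}\le t-k/2$.

Let $G_l$ be $\Phi_l$ rounded to the nearest integer, and let $G=\sum_lG_l$. Then $|G-nC|\le t$ on $[0,1)^d$.

It remains to count points. A function $g$ that is constant on each of the $M$ half-open boxes of a dyadic grid is the distribution function of a signed measure on their lower vertices. Each atom is an alternating sum of at most $2^d$ values of $g$. So the measure has total variation at most $2^dM\sup|g|$, and its atoms are integers if $g$ is integer-valued. For $F_\gamma$ this bound is $2^dKn$, so the measure of $\Phi_l$ has total variation $O(n\log^dn)$. The function $G_l-\Phi_l$ is bounded by $1/2$ and is constant on the boxes of a grid with at most $2^{db}n^\alpha$ boxes. Hence $G$ is the distribution function of $O(n^\alpha)$ signed points in $[0,1)^d$. By continuity of $C$, the error bound extends to $[0,1]^d$.
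\end{proof}

\begin{example}
Fix a $d$-copula with bounded density and a small $\delta>0$. By \eqref{eq:alpha} and Theorem~\ref{thm:dim}, for all large $n$ the least star discrepancy attainable with at most $n^{1+\delta}$ points of weights $\pm1/n$ lies between two multiples of
\[
\delta^{-(d-1)}/n,
\]
with positive constants depending only on $d$. The exponent $d-1$ is the one in the classical upper bound $(\log n)^{d-1}/n$ for ordinary point sets. Here $\delta$ is fixed while $n\to\infty$, so we obtain no new bound for ordinary point sets.
\end{example}

\section{Conclusion}

We have determined the order of the number of negative entries that an ASM needs in order to approximate a non-singular bivariate copula with bounded error. We have also determined the worst-case order needed to fit inside an ASM imprecise copula. The exponent there is $3/2$, whether or not the pair is assumed to avoid sure loss.

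Three questions remain open. For coherent ASM imprecise copulas, Theorems~\ref{thm:inside} and~\ref{thm:coherent} place the worst-case exponent between $4/3$ and $3/2$, and we do not know its value. For $d\ge3$, Theorem~\ref{thm:lower} applies to quasi-copulas of minimal range, but we have no analogue of Lemma~\ref{lem:repair}, so we do not know whether they attain the exponent $\alpha_d(k)$. Finally, our lower bounds are for fixed $t$. A version uniform in $t$ would connect the staircase with the logarithmic behavior of permutations.

\begin{thebibliography}{99}

\bibitem{AST} I. Aguil\'o, J. Su\~ner and J. Torrens, Matrix representation of discrete quasi-copulas, \emph{Fuzzy Sets and Systems} 159 (2008), 1658--1672.

\bibitem{ABN} C. Aistleitner, D. Bilyk and A. Nikolov, Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling, in \emph{Monte Carlo and Quasi-Monte Carlo Methods}, Springer, 2018, 169--180.

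\bibitem{BNS} L. Babai, N. Nisan and M. Szegedy, Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs, \emph{J. Comput. System Sci.} 45 (1992), 204--232.

\bibitem{Bentley} J. L. Bentley, Multidimensional divide-and-conquer, \emph{Comm. ACM} 23 (1980), 214--229.

\bibitem{BTU} T. Blu, P. Th\'evenaz and M. Unser, MOMS: maximal-order interpolation of minimal support, \emph{IEEE Trans. Image Process.} 10 (2001), 1069--1080.

\bibitem{Carley} H. Carley, Maximum and minimum extensions of finite subcopulas, \emph{Comm. Statist. Theory Methods} 31 (2002), 2151--2166.

\bibitem{Chen} W. W. L. Chen, On irregularities of distribution and approximate evaluation of certain functions, \emph{Quart. J. Math. Oxford} (2) 36 (1985), 173--182.

\bibitem{DSMK} M. Dibala, S. Saminger-Platz, R. Mesiar and E. P. Klement, Defects and transformations of quasi-copulas, \emph{Kybernetika} 52 (2016), 848--865.

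\bibitem{GS} R. M. Gray and T. G. Stockham, Dithered quantizers, \emph{IEEE Trans. Inform. Theory} 39 (1993), 805--812.

\bibitem{KP} T. Ko\v sir and E. Perrone, Discrete imprecise copulas, arXiv:2408.15352.

\bibitem{KPS} T. Ko\v sir, E. Perrone and N. Stopar, Dense alternating sign matrices and imprecise copulas, arXiv:2607.06178.

\bibitem{Maga1} B. Maga, On the approximation of permutons, arXiv:2605.02298.

\bibitem{Maga2} B. Maga, The planar Gates of Hell problem via recursive matrix sparsification, arXiv:2612.02393.

\bibitem{MMPV} I. Montes, E. Miranda, R. Pelessoni and P. Vicig, Sklar's theorem in an imprecise setting, \emph{Fuzzy Sets and Systems} 278 (2015), 48--66.

\bibitem{OS} M. Omladi\v c and N. Stopar, Final solution to the problem of relating a true copula to an imprecise copula, \emph{Fuzzy Sets and Systems} 393 (2020), 96--112; arXiv:1904.07712.

\bibitem{Roth} K. F. Roth, On irregularities of distribution, \emph{Mathematika} 1 (1954), 73--79.

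\bibitem{Schmidt} W. M. Schmidt, Irregularities of distribution VII, \emph{Acta Arith.} 21 (1972), 45--50.

\bibitem{Smolyak} S. A. Smolyak, Quadrature and interpolation formulas for tensor products of certain classes of functions, \emph{Soviet Math. Dokl.} 4 (1963), 240--243.

\bibitem{SF} G. Strang and G. Fix, A Fourier analysis of the finite element variational method, in \emph{Constructive Aspects of Functional Analysis}, Edizioni Cremonese, Rome, 1973, 793--840.

\bibitem{Walley} P. Walley, \emph{Statistical Reasoning with Imprecise Probabilities}, Chapman and Hall, London, 1991.

\end{thebibliography}

\end{document}
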